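\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\II}{\mathrm{I}}
\newcommand{\PA}{\mathrm{PA}}
\newcommand{\CH}{\mathrm{CH}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{definition}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lemm}{Lemma}
\newtheoremstyle{dotless}{}{}{}{}{\bfseries}{}{ }{}
\theoremstyle{dotless}
\newtheorem{assa}{}
\renewcommand{\theassa}{(A\arabic{assa})}

\begin{document}

\title{On hubs and the robustness of Gaussian likelihood scoring\\ for causal discovery}
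\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Gaussian likelihood scoring in large nonlinear additive noise models with non-Gaussian errors. If a variable has Lipschitz effects on $d$ children that jointly resolve its value, a wrong causal order wins by at least $\frac12(1-1/J-o(1))\log d$, where $J$ is the standardized Fisher information of the errors. This margin diverges for every non-Gaussian error distribution, however nonlinear the effects are. Conversely, for bounded degrees and bounded, non-vanishing effects, the true graph wins by a constant per missed edge as soon as each error lies in a Kullback-Leibler neighborhood of the Gaussian whose radius does not depend on the number of variables.
\end{abstract}

\section{Introduction}
Let $X_1,\ldots,X_p$ be square integrable and generated by an additive noise model (ANM)
\begin{equation}\label{eq:ANM}
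X_j \leftarrow f_j\big(X_{\PA(j)}\big)+\Er_j, \qquad j=1,\ldots,p,
\end{equation}
with independent, centered and non-degenerate errors. Here, $\PA(j)$ and $\CH(j)$ are the parents and the children of $j$ in a directed acyclic graph (DAG) $G^0$. The joint distribution typically determines $G^0$ \citep{hoyer,peters}. A convenient way to search for it is to regress each variable on its parents in a candidate DAG $G$ and to evaluate the Gaussian likelihood of the residuals \citep{cam}. With nonparametric regression, the population version of this method minimizes
\begin{equation*}
S(G)\coloneqq\sum_{j=1}^p\log\sigma_j^G,\qquad\text{where}\quad \big(\sigma_j^G\big)^2=\EE\big[\Var\big(X_j\mid X_{\PA^G(j)}\big)\big].
\end{equation*}
A change of units shifts all scores by the same amount. Hence, we assume $\Var(\Er_j)=1$ without loss of generality, so that $S(G^0)=0$. With $\Delta\coloneqq\min_{G\not\supseteq G^0}S(G)$, the method rests on the gap condition
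\begin{assa}\label{ass:gap}
$\Delta>0$.
\end{assa}

For Gaussian errors and nonlinear additive effects, \citet[Lemma 3]{cam} prove the corresponding condition for each fixed model. For other errors, they assume it. \citet{jakobsen} bound the gap by local quantities when the errors are Gaussian and all graphs under consideration are trees. \citet{sb} show that \ref{ass:gap} can fail under misspecification: if the $f_j$ are linear, no complete DAG scores worse than $G^0$, and non-Gaussian errors usually make the wrong orders strictly better. Related examples are given by \citet{montagna} and \citet{sun}. The computations of \citet{sb} for two variables suggest a trade-off, in which the score becomes reliable once the effects are nonlinear enough to outweigh the non-Gaussianity. There are guarantees for misspecified scores in linear models fitted by linear regression \citep{loh,chaudhuri}. We know of none for the Gaussian score in nonlinear models that is uniform in $p$, although large $p$ is the main reason for using this score.

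The following identity shows why large $p$ is delicate. Let $D_j$ be the Kullback-Leibler divergence of $\Er_j$ from $\mathcal N(0,1)$. Fix a topological order of $G$. Let $\kappa_j\geq0$ be the expected divergence of the law of $X_j$ given its predecessors from the Gaussian fit $\mathcal N\big(\EE[X_j\mid X_{\PA^G(j)}],(\sigma_j^G)^2\big)$. If all $D_j$ are finite, the chain rule for entropy gives
\begin{equation}\label{eq:identity}
S(G)=\sum_{j=1}^p\big(\kappa_j-D_j\big).
\end{equation}
Thus, a single wrong edge must be detected against a total misspecification $\sum_jD_j$ that grows linearly in $p$.

We show that the trade-off persists in large graphs precisely if there are no hubs, i.e., no nodes with many children. In Section \ref{hub}, we prove that a large hub overrides any amount of nonlinearity, for every non-Gaussian error distribution. In Section \ref{nohub}, we prove that on graphs of bounded degree with bounded effects, \ref{ass:gap} holds when $\max_jD_j$ is below a threshold that does not depend on $p$. Section \ref{het} extends both results to heteroskedastic fits. All results concern population scores, and the proofs are in the appendix.

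\section{Data-generating model with a hub}\label{hub}
Let $h$ be a node with $d\geq2$ children in an otherwise arbitrary DAG. We require, for some $K\geq1$,
\begin{assa}\label{ass:lip}
The errors of the children of $h$ have a common distribution $F$, the functions $f_j$ with $j\in\CH(h)$ are $K$-Lipschitz in $x_h$, and $\EE[\Er_h^4]\leq K$.
\end{assa}
Due to our standardization, this only asks that the errors of the children agree up to scale. They need not have a density. Their Fisher information is
\begin{equation}\label{eq:J}
J\coloneqq\sup_{\psi\in C_c^\infty(\RR)}\int\big(2\psi'-\psi^2\big)\,dF .
\end{equation}
It equals $\int (q')^2/q$ if $F$ has an absolutely continuous density $q$, and it is infinite otherwise \citep[Theorem 4.2]{huber}. By the Cram\'er-Rao inequality, $J\geq1$, with equality only for the Gaussian. We call $F$ \emph{$K$-regular} if its fourth moment is at most $K$ and it has a positive density $q\in C^3(\RR)$ with $|(\log q)''|\leq K$ and $|(\log q)'''|\leq K$.

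The second requirement is that the children jointly distinguish the values of the hub. We write $f_j(x,z)$ for the value of $f_j$ at $x_h=x$ and $x_{-h}=z$.
\begin{assa}\label{ass:res}
There are $\gamma\in(0,1]$ and an interval $\mathcal I$ with $\PP(X_h\notin\mathcal I)\leq d^{-2}$ such that
\begin{equation*}
\frac1d\sum_{j\in\CH(h)}\min\big\{1,|f_j(x,z)-f_j(x',z)|^2\big\}\geq\gamma\min\big\{1,|x-x'|^2\big\}\qquad\forall x,x'\in\mathcal I,\ z\in\RR^{p-1}.
\end{equation*}
\end{assa}
Take a causal order of $G^0$, move $h$ to the last position, and let $G^h$ be the complete DAG for the resulting order. It reverses all $d$ edges out of $h$.

\begin{theo}\label{theo:hub}
Fix $F$ and $K$. Uniformly over all models \eqref{eq:ANM} that satisfy \ref{ass:lip}, as $d\to\infty$,
\begin{equation}\label{eq:cost}
\sum_{j\neq h}\log\sigma_j^{G^h}\leq\Big(\frac1{2J}+o(1)\Big)\log d .
\end{equation}
If $F$ is $K$-regular, the right-hand side can be replaced by $\log d/(2J)+C$ for all $d\geq2$, where $C$ depends only on $K$.

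Furthermore, if \ref{ass:res} holds with $\gamma=d^{-o(1)}$, then
\begin{equation}\label{eq:hub}
\Delta\leq S\big(G^h\big)\leq-\frac12\Big(1-\frac1J-o(1)\Big)\log d .
\end{equation}
That is, for every non-Gaussian $F$, the gap condition fails for all large $d$, and $\Delta\to-\infty$.
\end{theo}

The shape of the effects does not enter the leading term. The following heuristic explains why. Let $b_1,b_2,\ldots$ be the slopes of the effects at the realized value of $X_h$. After $k$ children, an efficient estimator locates $X_h$ with variance about $1/(J\sum_{l\leq k}b_l^2)$. The residual variance of the next child then exceeds one by $b_{k+1}^2/(J\sum_{l\leq k}b_l^2)$. These excesses add up to about $\log d/J$, irrespective of the slopes. In return, the log-variance of the hub drops by about $\log d$. The two amounts cancel only if $J=1$.

The proof uses no local expansion of the $f_j$. It compares the prediction errors with the information that $d$ observations carry about one real parameter, which is about $\frac12\log d$ in regular problems \citep{clarke}.

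\subsection{Illustrative examples}
Laplace errors have $J=2$, so the wrong order wins by at least $(\frac14-o(1))\log d$. Uniform, exponential and $\chi_1^2$ errors have $J=\infty$, which gives $(\frac12-o(1))\log d$.

Condition \ref{ass:res} holds with $\mathcal I=\RR$ and constant $\gamma$ if a fixed fraction of the effects have slopes bounded away from zero. Saturating effects are covered as well. If a fixed fraction of the children depend on the hub through an additive term $\tanh(X_h)$, and $X_h$ is sub-Gaussian, we can take $\mathcal I=[-T,T]$ with $T=O(\sqrt{\log d})$ and $\gamma$ of order $\cosh^{-4}T=d^{-o(1)}$.

For two variables, non-monotone effects tend to favor the causal direction \citep[Section 3]{sb}. They do not protect a hub. Let half of the children have the effect $f_+$ and the others $f_-$, where $f_\pm(x)=1/(1+(x\pm1)^2)$. Since $4x=1/f_+(x)-1/f_-(x)$, the inequality in \ref{ass:res} holds on $[-T,T]$ with $\gamma$ of order $T^{-8}$. If $X_h$ has a fixed distribution with all moments finite, then $T=d^{o(1)}$ suffices, and \eqref{eq:hub} applies.

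The next example shows that the constant in \eqref{eq:hub} cannot be improved. It also locates the change of sign.

\begin{prop}\label{prop:star}
Let $X_1\sim\mathcal N(0,1)$ and $X_j\leftarrow\tanh(X_1)+\Er_j$ for $j=2,\ldots,d+1$, where these errors have a common $K$-regular distribution. There are $c,C>0$ depending only on $K$ such that, for all $d\geq2$,
\begin{equation*}
\Big|\Delta+\frac12\Big(1-\frac1J\Big)\log d\Big|\leq C,\qquad\text{and}\qquad\Delta>0\quad\text{if}\quad\Big(1-\frac1J\Big)\log d\leq c .
\end{equation*}
\end{prop}
Thus, in this model, the tolerated excess information $J-1$ is of exact order $1/\log d$. The standardized Student distributions with $r\geq5$ degrees of freedom are $K$-regular for a common $K$, and they have $1-1/J=6/(r(r+1))$. For them, Gaussian scoring breaks down when $\log d$ is of order $r^2$.

\section{Data-generating model without hubs}\label{nohub}
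We turn to graphs of bounded degree. For some $B\geq1$ and $\nu\in(0,1]$, we require
\begin{assa}\label{ass:bdd}
$|f_j|\leq B$ for all $j$, and $\EE\big[\Var\big(f_j(X_{\PA(j)})\mid X_{\PA(j)\setminus\{i\}}\big)\big]\geq\nu^2$ for all edges $i\to j$ of $G^0$.
\end{assa}
The second part says that no parent is redundant. A bounded function that depends on an argument is nonlinear in it, so \ref{ass:bdd} also quantifies nonlinearity. We do not assume additivity, continuity or faithfulness. Let $|G^0\setminus G|$ be the number of true edges that are absent or reversed in $G$.

\begin{theo}\label{theo:bdd}
For all $d$, $B$ and $\nu$, there are $c,\eps>0$ with the following property. Let $p$ be arbitrary, let every node of $G^0$ have at most $d$ parents and at most $d$ children, and assume \ref{ass:bdd}. Then, for every DAG $G$,
\begin{equation}\label{eq:bdd}
S(G)\geq c\,\big|G^0\setminus G\big|-2\sum_{j:\,D_j>\eps}\big(1+D_j\big).
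\end{equation}
In particular, $\Delta\geq c$ if $\max_jD_j\leq\eps$. One can take $c=\eps=\exp(-C/\nu^2)$, where $C$ depends only on $d$ and $B$.
\end{theo}

Hence, all $p$ errors may be misspecified at once. They may be skewed, heavy-tailed or compactly supported, and they may have infinite Fisher information. If some errors are far from Gaussian, the damage is limited: a minimizer of $S$ has a nonpositive score, so it misses at most $(2/c)\sum_{j:D_j>\eps}(1+D_j)$ true edges, whatever the size of the graph.

Restricting the regression functions can only raise $S(G)$. Therefore, \eqref{eq:bdd} also holds for every class of regression functions that contains the $f_j$, e.g., for additive regression in a causal additive model. It then verifies the gap condition per wrong node that \citet[Remark 2]{cam} propose as an assumption, following \citet{loh}.

The proof has two parts. First, each missed edge forces some nearby $\kappa_j$ in \eqref{eq:identity} to be large. This is a quantitative version, with differences in place of derivatives, of the identifiability argument of \citet{hoyer}. Second, a reversed edge makes the errors of arbitrarily many ancestors predictable, and each of them can contribute a negative term to \eqref{eq:identity}. We show that the total of these terms is at most a small constant per reversed edge. For this, we use a coupling in the spirit of disagreement percolation \citep{berg} and of information bounds for noisy networks \citep{evans,pw17}.

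Together, the two theorems characterize the graphs on which misspecification is tolerated. Call Gaussian scoring \emph{robust} on a class $\mathcal G$ of DAGs if, for all $B$ and $\nu$, there is $\eps>0$ such that \ref{ass:gap} holds in every model with $G^0\in\mathcal G$, \ref{ass:bdd} and $\max_jD_j\leq\eps$.

\begin{coro}\label{coro}
Let $\mathcal G$ be a class of DAGs with bounded in-degrees. Gaussian scoring is robust on $\mathcal G$ if and only if the out-degrees in $\mathcal G$ are bounded.
\end{coro}
For additive $f_j$, the bound on the in-degree is automatic. Under \ref{ass:bdd}, each additive term has oscillation at least $2\nu$, so there are at most $B/\nu$ parents.

\paragraph*{Size of the constants}
The exponential dependence of $c$ on $\nu$ is necessary. Take two variables with Gaussian errors, and let $f_2(x)$ be $2\nu x$ clipped to $[-1,1]$. Then, \ref{ass:bdd} holds for small $\nu$. The unclipped model is a Gaussian ANM in both directions, so the score of the reversed graph is at most the divergence from it,
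\begin{equation*}
\tfrac12\EE\big[(f_2(X_1)-2\nu X_1)^2\big]\leq2\nu^2\exp\big(-1/(8\nu^2)\big).
\end{equation*}
We do not determine the best dependence of $\eps$ on $d$ for general graphs.

\section{Heteroskedastic fitting}\label{het}
One may also let the fitted variance depend on the parents \citep{immer}. The score becomes
\begin{equation*}
S^{\mathrm{het}}(G)\coloneqq\frac12\sum_{j=1}^p\EE\big[\log\Var\big(X_j\mid X_{\PA^G(j)}\big)\big].
\end{equation*}
For data from \eqref{eq:ANM}, we have $S^{\mathrm{het}}(G^0)=0$, while $S^{\mathrm{het}}(G)\leq S(G)$ by Jensen's inequality. As \citet{sb} point out, the additional flexibility therefore only benefits the wrong graphs. In particular, \eqref{eq:hub} holds for $S^{\mathrm{het}}$ too. The positive result also remains valid, under a moment condition.

\begin{theo}\label{theo:het}
Assume the setting of Theorem \ref{theo:bdd} and $\EE[\Er_j^6]\leq K$ for all $j$. Then, its conclusions hold with $S^{\mathrm{het}}$ in place of $S$ and with constants that also depend on $K$.
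\end{theo}

\section{Discussion}
\subsection{Estimated scores}
As \eqref{eq:bdd} is proportional to the number of missed edges, estimation errors do not accumulate over the graph. Suppose that $\max_jD_j\leq\eps$ in Theorem \ref{theo:bdd}, and that each log residual standard deviation with at most $d$ regressors is estimated up to an error $c/5$. Add a penalty $c/2$ per edge to the estimated score. Let $G$ have in-degrees at most $d$, with $a$ missed and $b$ false edges. At most $a+b$ of its parent sets differ from the true ones. Hence, its penalized score exceeds that of $G^0$ by at least
\begin{equation*}
ca-\frac{2c}5(a+b)+\frac c2(b-a)=\frac c{10}(a+b).
\end{equation*}
So $G^0$ is the unique minimizer among these graphs, and the required accuracy per regression does not depend on $p$.

\subsection{Conclusion}
The failure of Gaussian scoring under non-Gaussian errors is not confined to models that are close to linear. Many children locate their parent so precisely that only the local behavior of the effects matters. A flexible regression then exploits the Fisher information of the errors, while the score only accounts for their variance. Without hubs, and for bounded effects, the method tolerates a fixed amount of misspecification at every node of an arbitrarily large graph.

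Both results have limits. The margin in Theorem \ref{theo:hub} grows slowly, so mild non-Gaussianity matters only at very large hubs. Also, $G^h$ is dense and is fitted by unrestricted regression, and the theorem makes no claim about additive fits or sparsity constraints. The constants in Theorem \ref{theo:bdd} are too small to serve as a numerical check on data, and we leave open its extension to unbounded effects.

\newpage
\appendix
\allowdisplaybreaks
\section{Proofs}
We write $\HH$ for discrete or differential entropy, $\II$ for mutual information, $\TV$ for total variation distance, and $\phi$ and $\Phi$ for the standard normal density and distribution function. Besides the chain rules, data processing and the maximum entropy property of the Gaussian, we use the standard inequalities
\begin{gather}
\KL(P\|Q)\geq2\,\TV(P,Q)^2,\qquad\int\sqrt{dP\,dQ}\leq\exp\big(-\TV(P,Q)^2/2\big),\label{eq:pinsker}\\
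\KL(P\|Q)\geq\int T\,dP-\int(e^T-1)\,dQ,\qquad\II(U;Y)\leq\EE\big[\KL(P_{Y\mid U}\|Q)\big],\label{eq:variational}
\end{gather}
which hold for all laws $P,Q$ and all $P$-integrable $T$; see \citet{pw25}. The value of $C$ may change from line to line.

To see \eqref{eq:identity}, let $A_j$ be the set of predecessors of $j$. Then,
\begin{equation}\label{eq:kappa}
\kappa_j-D_j=\log\sigma_j^G+\HH(\Er_j)-\HH(X_j\mid X_{A_j}).
\end{equation}
Both $\sum_j\HH(\Er_j)$ and $\sum_j\HH(X_j\mid X_{A_j})$ equal $\HH(X_1,\ldots,X_p)$. All terms are finite, since each is bounded above and the sum is finite.

\subsection{Proof of Theorem \ref{theo:hub}}
Here, $C$ depends only on $K$. Number the nodes in the causal order used to define $G^h$. Let $\theta=\Er_h$ and $\FF_j=\sigma(X_l:l<j,\,l\neq h)$ for $h<j\leq p+1$. Then, $\theta$ is independent of $\FF_{h+1}$, and for $h<j\leq p$,
\begin{equation*}
X_j=U_j+\Er_j,\qquad U_j=u_j(\theta),
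\end{equation*}
where $u_j$ is an $\FF_j$-measurable $K$-Lipschitz function that is constant unless $j\in\CH(h)$. As $\Er_j$ is independent of $(\theta,\FF_j)$,
\begin{equation}\label{eq:vj}
\sum_{j\neq h}\log\sigma_j^{G^h}=\frac12\sum_{j\in\CH(h)}\log(1+v_j)\leq\frac12\sum_{j\in\CH(h)}v_j,\qquad v_j\coloneqq\EE[\Var(U_j\mid\FF_j)].
\end{equation}

For $s>0$, let $N_s=\lfloor\theta/s+1/2\rfloor$ be the index of the cell of width $s$ that contains $\theta$. It is an integer with $|N_s|\leq2|\theta|/s$, so $a\coloneqq\EE|N_s|\leq\min\{2/s,16K/s^4\}$. The cross entropy with the distribution proportional to $(a/(1+a))^{|k|}$ gives $\HH(N_s)\leq\log(1+2a)+a\log(1+1/a)$. Hence,
\begin{equation}\label{eq:cells}
\HH(N_s)\leq\log(1/s)+3\quad\text{for }s\leq1,\qquad\HH(N_s)\leq Cs^{-7/2}\quad\text{for }s\geq1.
\end{equation}
Let $P_j$ be the law of $X_j$ given $\FF_j$, and $P_{j,k}$ its law given $\FF_j$ and $N_s=k$. Let $g_{jkl}$ be the distance between the images of the cells $k$ and $l$ under $u_j$. These images are intervals of length at most $Ks$.

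\begin{lemm}\label{lem:sep}
$\TV(P_{j,k},P_{j,l})\geq\min\{1,g_{jkl}\}/8$.
\end{lemm}
\begin{proof}
Let $t=\min\{1,g_{jkl}\}>0$. For some $x$, one image lies in $(-\infty,x]$ and the other in $[x+t,\infty)$. By Chebyshev's inequality, $F$ gives mass at least $3/4$ to $(-2,2]$, which is covered by at most $5/t$ intervals of the form $(y-t,y]$. One of them has mass at least $t/8$. For this $y$, the two laws differ by at least $t/8$ on $(-\infty,x+y]$.
\end{proof}

The next lemma shows that the third moments of the prediction errors have a bounded sum.
\begin{lemm}\label{lem:third}
$\sum_{j\in\CH(h)}\EE\big|U_j-\EE[U_j\mid\FF_j]\big|^3\leq C$.
\end{lemm}
\begin{proof}
Fix $t>0$ and let $s=t/K$. Given $\FF_j$, let $(U_j',N_s')$ be an independent copy of $(U_j,N_s)$. If $|U_j-U_j'|>3t$, then $g_{jN_sN_s'}\geq t$. By \eqref{eq:pinsker}, the triangle inequality and Lemma \ref{lem:sep},
\begin{align*}
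\II(N_s;X_j\mid\FF_j)\geq2\,\EE\big[\TV(P_{j,N_s},P_j)^2\big]&\geq\tfrac12\EE\big[\TV(P_{j,N_s},P_{j,N_s'})^2\big]\\
&\geq\tfrac1{128}\min\{1,t^2\}\,\PP\big(|U_j-U_j'|>3t\big).
\end{align*}
By the chain rule, the left-hand sides sum to at most $\HH(N_s)$. Thus, by \eqref{eq:cells},
\begin{equation*}
\sum_j\EE|U_j-U_j'|^3=81\int_0^\infty t^2\sum_j\PP\big(|U_j-U_j'|>3t\big)\,dt\leq C\int_0^\infty\max\{1,t^2\}\,\HH(N_{t/K})\,dt\leq C .
\end{equation*}
Jensen's inequality completes the proof.
\end{proof}

\begin{lemm}\label{lem:info}
Let $U$ and $\xi$ be independent. Let $\psi\in C^2(\RR)$ be such that $|\psi'|$, $|\psi''|$ and $\EE|\psi(\xi)|^3$ are at most $K'$, and let $J_\psi=\EE[2\psi'(\xi)-\psi(\xi)^2]$. Then, with $C'$ depending only on $K'$,
\begin{equation*}
J_\psi\Var(U)\leq2\,\II(U;U+\xi)+C'\,\EE|U-\EE U|^3 .
\end{equation*}
\end{lemm}
\begin{proof}
We may assume $\EE U=0$. Let $\mu=\EE|U|^3$. If $\mu>1$, then $\Var(U)\leq\mu$, and the claim follows from $J_\psi\leq2K'$. So let $\mu\leq1$. Put $Y=U+\xi$, $W=U\psi(Y)$ and $W^*=U^*\psi(Y)$, where $U^*$ is an independent copy of $U$. For real $w$,
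\begin{equation*}
\min\{1,w\}\geq w-\min\{|w|,|w|^3\}\qquad\text{and}\qquad e^{\min\{1,w\}}-1\leq w+w^2/2+|w|^3 .
\end{equation*}
We apply \eqref{eq:variational} with $T(u,y)=\min\{1,u\psi(y)\}$. As $\EE W^*=0$,
\begin{equation*}
\II(U;Y)\geq\EE W-\tfrac12\EE\big[(W^*)^2\big]-\EE\min\{|W|,|W|^3\}-\EE|W^*|^3 .
\end{equation*}
Taylor's formula gives $\EE W\geq\Var(U)\EE\psi'(\xi)-K'\mu/2$. From $|\psi(Y)|\leq|\psi(\xi)|+K'|U|$, we get $\EE[(W^*)^2]\leq\Var(U)\EE[\psi(\xi)^2]+C'\mu$ and $\EE|W^*|^3\leq C'\mu$. Finally, $\EE[\min\{|W|,|W|^3\}\mid U]\leq C'|U|^3$, where we use the cube if $|U|\leq1$ and the first power otherwise.
\end{proof}

\paragraph*{Proof of \eqref{eq:cost}}
Let $\Er\sim F$. We choose $\psi$ and $\xi=\Er+\zeta$, with $\zeta$ independent of $\Er$, such that Lemma \ref{lem:info} applies and $\xi$ has a positive bounded density $\tilde q$ with
\begin{equation}\label{eq:shift}
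\KL\big(\tilde q\,\|\,\tilde q(\cdot-t)\big)\leq K't^2\qquad\forall t\in\RR.
\end{equation}
If $F$ is $K$-regular, take $\zeta=0$ and $\psi=-q'/q$. Integration by parts gives $\EE\psi(\Er)=0$ and $\EE\psi'(\Er)=\EE[\psi(\Er)^2]=J$. Hence, $J_\psi=J$ and $|\psi(x)|\leq K(1+|x|)$, and \eqref{eq:shift} follows from Taylor's formula. Here, $K'$ depends only on $K$. For general $F$, fix $J'\in(0,J)$. By \eqref{eq:J}, there is $\psi\in C_c^\infty(\RR)$ such that $J_\psi>J'$ when $\zeta\sim\mathcal N(0,b^2)$ with $b>0$ small enough. By data processing, the divergence in \eqref{eq:shift} is at most $t^2/(2b^2)$. Here, $K'$ depends only on $F$ and $J'$.

For $j\in\CH(h)$, let $Y_j=X_j+\zeta_j$, where the $\zeta_j$ are copies of $\zeta$ independent of everything else. We bound the information in the $Y_j$ by a mixture over a grid, as in \citet{yang}. Let $s=d^{-1/2}$ and $p_k=\PP(N_s=k)$. Let $Q_j$ be the mixture over $k$ of the densities $\tilde q(\cdot-u_j(ks))$, with weights proportional to $p_k\prod_{l\in\CH(h),\,l<j}\tilde q(Y_l-u_l(ks))$. The product telescopes,
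\begin{equation*}
\prod_{j\in\CH(h)}Q_j(Y_j)=\sum_kp_k\prod_{j\in\CH(h)}\tilde q\big(Y_j-u_j(ks)\big)\geq p_{N_s}\prod_{j\in\CH(h)}\tilde q\big(Y_j-u_j(sN_s)\big).
\end{equation*}
The density $Q_j$ is determined by $\FF_j$ and $(\zeta_l)_{l<j}$. Conditioning on the latter does not change the law of $(U_j,Y_j)$ given $\FF_j$. So \eqref{eq:variational}, \eqref{eq:shift} and \eqref{eq:cells} yield
\begin{align*}
\sum_{j\in\CH(h)}\II(U_j;Y_j\mid\FF_j)\leq\sum_{j\in\CH(h)}\EE\log\frac{\tilde q(Y_j-U_j)}{Q_j(Y_j)}&\leq\HH(N_s)+K'\sum_{j\in\CH(h)}\EE\big[(U_j-u_j(sN_s))^2\big]\\
&\leq\tfrac12\log d+3+K'K^2 .
\end{align*}
We apply Lemma \ref{lem:info} conditionally on $\FF_j$, sum over $j$, and use Lemma \ref{lem:third}. This gives $J_\psi\sum_jv_j\leq\log d+C''$, where $C''$ depends only on $K$ and $K'$. With \eqref{eq:vj}, the claim for regular $F$ follows. As $J'<J$ was arbitrary, so does \eqref{eq:cost}.

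\paragraph*{Proof of \eqref{eq:hub}}
It suffices to show that \ref{ass:res} implies
\begin{equation}\label{eq:mmse}
\big(\sigma_h^{G^h}\big)^2=\EE[\Var(\theta\mid\FF_{p+1})]\leq\frac{C\log d}{\gamma d}.
\end{equation}
We use square roots of posterior probabilities, as in \citet{walker}. Now let $s=1/d$, $p_k=\PP(N_s=k)$ and $w_{jk}=\PP(N_s=k\mid\FF_j)$. By Bayes' formula, $w_{j+1,k}=w_{jk}\,(dP_{j,k}/dP_j)(X_j)$. So \eqref{eq:pinsker} and Lemma \ref{lem:sep} give
\begin{equation*}
\EE\big[\sqrt{w_{j+1,k}w_{j+1,l}}\mid\FF_j\big]\leq\sqrt{w_{jk}w_{jl}}\,\exp\big(-\min\{1,g_{jkl}^2\}/128\big).
\end{equation*}
Let $\Gamma_{kl}=\sum_{j\in\CH(h)}\min\{1,g_{jkl}^2\}$. As $g_{jkl}$ is $\FF_j$-measurable, iteration yields
\begin{equation*}
\EE\big[w_{p+1,k}w_{p+1,l}\,e^{\Gamma_{kl}/128}\big]\leq\EE\big[\sqrt{w_{p+1,k}w_{p+1,l}}\,e^{\Gamma_{kl}/128}\big]\leq\sqrt{p_kp_l}.
\end{equation*}
Given $\FF_{p+1}$, let $(\theta',N_s')$ be an independent copy of $(\theta,N_s)$, and let $\Gamma=\Gamma_{N_sN_s'}$. Summing over $k$ and $l$,
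\begin{equation*}
\EE\big[e^{\Gamma/128}\big]\leq\Big(\sum_k\sqrt{p_k}\Big)^2\leq\EE\big[1+N_s^2\big]\sum_k\frac1{1+k^2}\leq Cd^2 .
\end{equation*}
Thus, outside an event of probability at most $Cd^{-2}$, we have $\Gamma\leq512\log d$, and the values of the hub corresponding to $\theta$ and $\theta'$ both lie in $\mathcal I$. As $|u_j(\theta)-u_j(\theta')|\leq g_{jN_sN_s'}+2K/d$, condition \ref{ass:res} then gives
\begin{equation*}
\min\big\{1,(\theta-\theta')^2\big\}\leq\frac{2\Gamma+8K^2/d}{\gamma d}\leq\frac{C\log d}{\gamma d}.
\end{equation*}
If the last bound is at least one, \eqref{eq:mmse} is trivial. Otherwise, it bounds $(\theta-\theta')^2$. By the Cauchy-Schwarz inequality and $\EE[\theta^4]\leq K$, the exceptional event contributes at most $C/d$ to $\EE[(\theta-\theta')^2]=2\,\EE[\Var(\theta\mid\FF_{p+1})]$. This proves \eqref{eq:mmse}. \qed

\subsection{Proof of Proposition \ref{prop:star}}
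Let $U=\tanh(X_1)$, and let $D$ be the common divergence of the children's errors from $\mathcal N(0,1)$. Note that $1\leq J\leq K$. Let $v_k$ and $w_k$ be the expected conditional variances of $U$ and of $X_1$ given $k$ children. A complete DAG with $m\geq1$ children ahead of the hub has the score
\begin{equation*}
\Delta_m=\frac12\sum_{k=0}^{m-1}\log(1+v_k)+\frac12\log w_m ,
\end{equation*}
and every DAG with the same order scores at least $\Delta_m$. If $G\not\supseteq G^0$ has an order that starts with the hub, then $S(G)>0$. Indeed, all $\sigma_j^G$ are at least one, and the inequality is strict for a child that lacks the hub as a parent.

\paragraph*{Lower bound}
The van Trees inequality bounds the mean squared error from below by the inverse of the expected Fisher information of the data plus that of the prior \citep{gill}. The density of $U$ vanishes at $\pm1$ and has the information $J_U=\EE[(2U-X_1)^2\cosh^4X_1]<\infty$. Hence, $v_k\geq1/(kJ+J_U)$ and $w_m\geq1/(mJ+1)$. It follows that $\Delta_m\geq-\frac12(1-1/J)\log m-C$.

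\paragraph*{Upper bound}
Let $\bar X_k$ be the mean of $k\geq1$ children, and let $\hat U_k$ be the conditional mean of $U$ given these children. Then, $v_k\leq1/k$ and
\begin{equation}\label{eq:L4}
\|U-\hat U_k\|_4\leq2\|U-\bar X_k\|_4\leq Ck^{-1/2}.
\end{equation}
Given all children, let $(X_1',U')$ be an independent copy of $(X_1,U)$. We have $|X_1-X_1'|\leq(\cosh^2X_1+\cosh^2X_1')|U-U'|$. So the Cauchy-Schwarz inequality and \eqref{eq:L4} give $w_d\leq C/d$. By the regular case of Theorem \ref{theo:hub}, $\Delta\leq\Delta_d\leq-\frac12(1-1/J)\log d+C$.

\paragraph*{Positivity}
We apply \eqref{eq:identity} to $\Delta_m$. The hub contributes a nonnegative term, and the children after it contribute zero. Let $\beta_k\geq-D$ be the term of the child with $k<m$ predecessors. By \eqref{eq:kappa},
\begin{equation*}
\beta_k=\tfrac12\log(1+v_k)-\II\big(U;X_{k+2}\mid X_2,\ldots,X_{k+1}\big).
\end{equation*}
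Taylor's formula gives $\KL(q\,\|\,q(\cdot-t))\leq Jt^2/2+K|t|^3/6$. We use \eqref{eq:variational} with $Q=q(\cdot-\hat U_k)$ and \eqref{eq:L4} to get
\begin{equation*}
\beta_k\geq-\frac{J-1}{2k}-Ck^{-3/2}\qquad\text{for }k\geq1 .
\end{equation*}
Let $\alpha$ be the total variation distance between $\mathcal N(0,1+\Var(U))$ and the convolution of the law of $U$ with $\mathcal N(0,1)$. As $U$ is not Gaussian, $\alpha$ is a positive absolute constant. By \eqref{eq:pinsker}, $\beta_0\geq2(\alpha-\sqrt{D/2})_+^2-D$, which is at least $\alpha^2$ for small $D$. Then, for every integer $k_0\geq1$,
\begin{equation*}
\Delta_m\geq\alpha^2-k_0D-\tfrac12(J-1)(1+\log d)-Ck_0^{-1/2}.
\end{equation*}
We have $D\leq\frac12\log J$ by the inequality of \citet{stam}, and $J-1\leq Kc/\log d$ by assumption. Choosing first $k_0$ large and then $c$ small makes all $\Delta_m$ positive. \qed

\subsection{Proof of Theorem \ref{theo:bdd}}\label{app:bdd}
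Here, $C$ and the numbered constants depend only on $d\geq1$ and $B$. We may assume that all $D_j$ are finite, so that each $\Er_j$ has a density $q_j$. Let $P$ be the law of $(X_1,\ldots,X_p)$, and $P_A$ that of $X_A$. The first lemma gives the cost of a missed edge.

\begin{lemm}\label{lem:local}
For $C_1$ large enough, $\eta=\exp(-C_1/\nu^2)$ has the following property. Let $i\to j$ be an edge of $G^0$ such that $D_k\leq\eta^2/(2d)$ for all $k\in L\coloneqq\{i\}\cup\CH(i)\cup\CH(j)$. Let $A\supseteq\PA(j)\cup\{j\}$, and write $X_A=(X_i,X_j,Z)$. Let $Q$ be a law on $\RR^A$ with a density, under which either $X_i$ is conditionally Gaussian given $(X_j,Z)$, or $X_i$ and $X_j$ are conditionally independent given $Z$. Then, $\TV(P_A,Q)\geq\eta$.
\end{lemm}
\begin{proof}
In both cases, $Q$ has a density $\tilde p(t,y,z)$ with the following property: for fixed $y$, $y'$ and $z$, the function $t\mapsto\log\tilde p(t,y,z)-\log\tilde p(t,y',z)$ agrees with a polynomial of degree at most two wherever both densities are positive.

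\emph{Step 1: a reference law.} Define $P'$ by making the errors of the nodes in $L$ standard normal. As $|L|\leq2d+1$, \eqref{eq:pinsker} gives $\TV(P,P')\leq\eta$. It suffices to show $\TV(P_A',Q)\geq2\eta$. Define $\bar P$ by setting, in addition, $f_k=0$ for $k\in L$. Under $\bar P$, the $X_k$ with $k\in L$ are independent and standard normal, and $(X_i,X_j)$ is independent of all other variables. Moreover,
\begin{equation*}
\frac{dP'}{d\bar P}=\prod_{k\in L}\exp\big(X_kf_k-f_k^2/2\big).
\end{equation*}
Thus, $P_A'$ has the density $p'(t,y,z)=\phi(t)\phi(y)\bar p(z)r(t,y,z)$. Here, $\bar p$ is the density of $Z$ under $\bar P$, and $r$ is the conditional mean of the product under $\bar P$ given $X_A=(t,y,z)$. Let
\begin{equation*}
\ell(z)=\log\bar\EE\Big[\exp\Big(B\sum_{k\in L\setminus\{i,j\}}|X_k|\Big)\,\Big|\,Z=z\Big]\geq0 .
\end{equation*}
As $\PA(j)\subseteq A$, we can write $f_j=f(t,z)$. Using $|f_k|\leq B$, and Jensen's inequality for the lower bound,
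\begin{equation}\label{eq:r}
\big|\log r(t,y,z)-yf(t,z)\big|\leq C\big(1+|t|+\ell(z)\big).
\end{equation}
The right-hand side does not involve $y$. Also, $\bar\EE[r^2]\leq C$ and $\bar\EE[e^{\ell}]\leq C$. By the Cauchy-Schwarz inequality, $\ell(Z)$ has a second moment at most $C$ under $P'$.

\emph{Step 2: points at which $f$ varies.} Let $R=1+|t_1|+|t_2|+\ell(z)$ and, for $a\in(0,1]$,
\begin{equation*}
\Gamma=\big\{(t_1,t_2,z):|f(t_1,z)-f(t_2,z)|>a\nu R\big\}.
\end{equation*}
Draw $(t_1,z)$ as $(X_i,Z)$ under $P'$, and independently $t_2\sim\mathcal N(0,1)$. Then, $\EE[R^2]\leq C$, and we fix $a=a(d,B)$ such that $a^2\EE[R^2]\leq1/4$. For fixed $t_2$, the value $f(t_2,Z)$ is a function of $X_{\PA(j)\setminus\{i\}}$. So \ref{ass:bdd} yields, for large $C_1$,
\begin{equation*}
\nu^2/2\leq\nu^2-4B^2\eta\leq\EE\big[(f(t_1,z)-f(t_2,z))^2\big]\leq\nu^2/4+4B^2\,\PP(\Gamma).
\end{equation*}
As $\bar\EE[r^2]\leq C$, the Cauchy-Schwarz inequality shows that $\Gamma$ has probability at least $\nu^4/C$ if $(t_1,z)$ is drawn under $\bar P$ instead.

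\emph{Step 3: eight points.} Let $M=C_2/\nu$ with $C_2\geq4B/a$, so that $R\leq M/2$ on $\Gamma$. Consider a configuration with
\begin{equation}\label{eq:config}
(t_1,t_2,z)\in\Gamma,\qquad t_3,\,-t_4,\,y\in[M,M+1],\qquad y'\in[-1,0].
\end{equation}
We claim that $\tilde p/p'\notin[1/2,2]$ at one or more of the eight points $(t_m,y,z)$ and $(t_m,y',z)$, $m=1,\ldots,4$. If not, \eqref{eq:r} and the property of $\tilde p$ give a polynomial $g$ of degree at most two with
\begin{equation*}
\big|g(t_m)-(y-y')f(t_m,z)\big|\leq C\big(1+|t_m|+\ell(z)\big),\qquad m=1,\ldots,4 .
\end{equation*}
In particular, $|g(t_m)|\leq CM$. The points $t_4,t_1,t_3$ lie in $[-2M,2M]$ and are at least $M/2$ apart. Hence, Lagrange interpolation gives $|g'|\leq C$ on $[-M,M]$, and
\begin{equation*}
aC_2R<M\,|f(t_1,z)-f(t_2,z)|\leq|g(t_1)-g(t_2)|+CR\leq C_3R .
\end{equation*}
The constant $C_3$ does not depend on $C_2$. Choosing $C_2\geq C_3/a$ gives a contradiction and proves the claim.

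By \eqref{eq:r}, we have $r\geq e^{-C_4M}$ at all eight points. Let $\Omega=\{r\geq e^{-C_4M},\ \tilde p/p'\notin[1/2,2]\}$. Draw $z$ from $\bar p$ and $t_1,\ldots,t_4,y,y'$ from $\mathcal N(0,1)$, all independently. Each of the eight points has the law $\bar P_A$, and \eqref{eq:config} has probability at least $\nu^4e^{-CM^2}$. Thus, $8\bar P_A(\Omega)\geq\nu^4e^{-CM^2}$, and
\begin{equation*}
\TV(P_A',Q)\geq\tfrac14P_A'(\Omega)\geq\tfrac14e^{-C_4M}\bar P_A(\Omega)\geq2\eta
\end{equation*}
if $C_1$ is large enough.
\end{proof}

The second lemma limits what distant variables reveal about one error. Its conclusion has the form used in approximate differential privacy \citep{dwork}. For a set $T$ of nodes, let
\begin{equation*}
\tau_i=\sum_{n\geq1}(2d)^{1-n}\,\#\{\text{directed paths in $G^0$ with $n$ edges from $i$ to $T$}\}.
\end{equation*}
At most $d^n$ paths with $n$ edges end in a given node, so
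\begin{equation}\label{eq:tau}
\sum_{i=1}^p\tau_i\leq2d\,|T| .
\end{equation}

\begin{lemm}\label{lem:dom}
There are $\Lambda\geq1$ and $\eps_0>0$, depending only on $d$ and $B$, with the following property. Let $T$ contain all $k$ with $D_k>\eps_0$. Let $i\notin T\cup A$, and suppose that every directed path from $i$ to the set $A$ meets $T$. Then, for all $e\in\RR$ and all Borel sets $\Omega$,
\begin{equation}\label{eq:dom}
\PP(X_A\in\Omega\mid\Er_i=e)\leq\Lambda\,\PP(X_A\in\Omega)+\tau_i .
\end{equation}
\end{lemm}
\begin{proof}
Let $\lambda\geq1$, $k\notin T$ and $|u|,|u'|\leq B$. We replace $q_k$ by $\phi$ using \eqref{eq:pinsker}, and then use the moment of order $d+2$ of the Gaussian likelihood ratio. This gives
\begin{equation}\label{eq:delta}
\int\big(q_k(x-u')-\lambda q_k(x-u)\big)_+dx\leq\lambda^{-d-1}e^{2(d+1)(d+2)B^2}+(1+\lambda)\sqrt{\eps_0/2}.
\end{equation}
Choose first $\lambda$ and then $\eps_0$ such that this is at most $\delta\coloneqq\frac12(2\lambda)^{-d}\leq1/(2d)$.

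We generate two vectors $X'$ and $X''$ along a causal order, and mark some nodes. Before $i$, the vectors are equal and follow the model. Node $i$ is marked, and it receives the error $e$ in $X'$ and a fresh draw from $q_i$ in $X''$. At a later node $k$, let $u'=f_k(X'_{\PA(k)})$ and $u=f_k(X''_{\PA(k)})$. Draw $X_k'$ from $q_k(\cdot-u')$, and set $X_k''=X_k'$ with probability
\begin{equation*}
\min\big\{1,\lambda q_k(X_k'-u)/q_k(X_k'-u')\big\}.
\end{equation*}
Otherwise, mark $k$ and draw $X_k''$ afresh from $q_k(\cdot-u)$. Then, $X'$ has the law of $X$ given $\Er_i=e$, and the vectors agree at unmarked nodes.

A node $k\neq i$ without marked parents has $u=u'$ and stays unmarked. So every marked node is reached from $i$ by a directed path of marked nodes. By \eqref{eq:delta}, a later node outside $T$ is marked with conditional probability at most $\delta$. A union bound over paths, stopped at their first node in $T$, shows that the marked set meets $T$ with probability at most $\tau_i$. If it avoids $T$, it avoids $A$, and $X_A'=X_A''$.

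Fix a possible marked set $\mathcal C$ of size $n$ that avoids $T$. Suppose that the marks before $k$ agree with $\mathcal C$. Consider the conditional sub-probability density of $X_k''$ on the event that the mark of $k$ agrees as well. It is at most $\delta q_k(\cdot-u)$ for $k\in\mathcal C\setminus\{i\}$. It is at most $\lambda q_k(\cdot-u)$ for the unmarked children of $\mathcal C$, of which there are at most $dn$. It equals $q_k(\cdot-u)$ for all other $k$. These bounds are multiples of the conditional densities of $P$, evaluated along $X''$. Integrating over the nodes in reverse order gives
\begin{equation*}
\PP\big(X_A''\in\Omega,\text{ the marked set is }\mathcal C\big)\leq\delta^{n-1}\lambda^{dn}P_A(\Omega).
\end{equation*}
A marked set is determined by listing, for its nodes in causal order, which of their children are marked. So there are at most $2^{dn}$ such sets of size $n$. The claim follows with $\Lambda=\sum_{n\geq1}\delta^{n-1}(2\lambda)^{dn}=2(2\lambda)^d$.
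\end{proof}

For a Gaussian error, the information $I$ lowers the log standard deviation by at most $I$. Under \eqref{eq:dom}, this remains true for nearly Gaussian errors, up to a small multiple of $I+\tau_i$.

\begin{lemm}\label{lem:node}
Suppose that \eqref{eq:dom} holds, that $I\coloneqq\II(\Er_i;X_A)<\infty$, and that $D_i\leq\eps$, where $\eps$ is small enough in terms of $d$ and $B$. Then,
\begin{equation*}
\tfrac12\log\EE[\Var(\Er_i\mid X_A)]+I\geq-C\sqrt\eps\,(I+\tau_i).
\end{equation*}
\end{lemm}
\begin{proof}
Let $\rho(e,x)$ be the density of $(\Er_i,X_A)$ with respect to the product of its marginals. By \eqref{eq:dom}, $\int(\rho(e,\cdot)-\Lambda)_+dP_A\leq\tau_i$ for almost all $e$. For a centered, square integrable $V=v(\Er_i)$,
\begin{equation*}
\EE[V\mid X_A=x]=\int v\,\big(\min\{\rho,\Lambda\}-1\big)\,q_i\,de+\int v\,(\rho-\Lambda)_+\,q_i\,de .
\end{equation*}
We apply the Cauchy-Schwarz inequality to both terms. For the first, we use $(\min\{\rho,\Lambda\}-1)^2\leq2\Lambda(\rho\log\rho-\rho+1)$. The square of the second is at most $\int v^2(\rho-\Lambda)_+q_i\,de$, as $\int\rho q_i\,de=1$. Integration over $x$ gives
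\begin{equation}\label{eq:maxcor}
\EE\big[\EE[V\mid X_A]^2\big]\leq(4\Lambda I+2\tau_i)\,\EE[V^2].
\end{equation}
Let $Z=\Phi^{-1}(F_i(\Er_i))$, where $F_i$ is the distribution function of $\Er_i$. Then, $Z\sim\mathcal N(0,1)$, and the transport inequality of \citet{talagrand} states that $\EE[(\Er_i-Z)^2]\leq2D_i$. Let $a=\|\EE[Z\mid X_A]\|_2$ and $b=\|\EE[\Er_i-Z\mid X_A]\|_2$. As $\II(Z;X_A)\leq I$, the maximum entropy property gives $1-a^2\geq e^{-2I}$, and hence $a^2\leq2I$. By \eqref{eq:maxcor}, $b^2\leq C\eps(I+\tau_i)$. Therefore,
\begin{equation*}
\EE[\Var(\Er_i\mid X_A)]\geq1-(a+b)^2\geq e^{-2I}-C\sqrt\eps\,(I+\tau_i).
\end{equation*}
If $I+\tau_i\leq1$, the claim follows by taking logarithms. Otherwise, it follows because its left-hand side is at least $-D_i$, again by the maximum entropy property.
\end{proof}

\paragraph*{Summing over the nodes}
Fix a topological order of $G$, with predecessor sets $A_j$. We may assume $\eta^2\leq1/(6d)$. Let $\eps\leq\min\{\eps_0,\eta^2/(2d)\}$ be small enough for Lemma \ref{lem:node}, and define
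\begin{equation*}
\mathcal M=\{j:\PA(j)\not\subseteq\PA^G(j)\},\qquad\mathcal R=\{j:\PA(j)\not\subseteq A_j\}\subseteq\mathcal M,\qquad\mathcal X=\{j:D_j>\eps\}.
\end{equation*}
Let $T=\mathcal R\cup\mathcal X$ and $\Sigma=\sum_{j\in\mathcal X}(1+D_j)$. We bound the terms of \eqref{eq:identity} in three groups.

First, for $j\in\mathcal M$, let $w$ be the last node of $\PA(j)\cup\{j\}$ in the order. If $w\neq j$, let $i=w$. If $w=j$, pick $i\in\PA(j)\setminus\PA^G(j)$. Discard $j$ if the set $L$ of the edge $i\to j$ meets $\mathcal X$. Each node of $\mathcal X$ causes at most $d^2+2d\leq3d^2$ discards. For the remaining $j$, let $A=A_w\cup\{w\}$, and let $Q$ combine $P_{A_w}$ with the Gaussian fit at $w$. If $w=i$, then $X_i$ is conditionally Gaussian under $Q$. If $w=j$, the fit does not use $X_i$, so $X_i$ and $X_j$ are conditionally independent under $Q$. Lemma \ref{lem:local} and \eqref{eq:pinsker} give $\kappa_w=\KL(P_A\|Q)\geq2\eta^2$, and $D_w\leq\eta^2$ as $w\in L$. A node plays the role of $w$ for at most $d+1$ nodes $j$. Thus, the set $\mathcal W$ of these nodes satisfies
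\begin{equation*}
\sum_{w\in\mathcal W}(\kappa_w-D_w)\geq\frac{\eta^2}{d+1}\big(|\mathcal M|-3d^2\Sigma\big).
\end{equation*}

Second, the nodes in $T\setminus\mathcal W$ contribute at least $-\sum_{j\in T}D_j\geq-\eps|\mathcal M|-\Sigma$.

Third, for $j\notin\mathcal R$, let $I_j=\II(\Er_j;X_{A_j})$. As $\PA(j)\subseteq A_j$, we have $I_j=\HH(\Er_j)-\HH(X_j\mid X_{A_j})$. These entropy differences sum to zero over all nodes, and $\Var(X_j)\leq1+B^2$. Hence,
\begin{equation}\label{eq:budget}
\sum_{j\notin\mathcal R}I_j=\sum_{j\in\mathcal R}\big(\HH(X_j\mid X_{A_j})-\HH(\Er_j)\big)\leq\sum_{j\in\mathcal R}\big(\tfrac12\log(1+B^2)+D_j\big)\leq C|\mathcal M|+\Sigma .
\end{equation}
Let $j\notin T$. Every directed path from $j$ to $A_j$ contains an edge that points backwards in the order, and the head of this edge is in $\mathcal R$. So Lemmas \ref{lem:dom} and \ref{lem:node} apply. With \eqref{eq:kappa} and $\PA^G(j)\subseteq A_j$, they give
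\begin{equation}\label{eq:good}
\kappa_j-D_j=\log\sigma_j^G+I_j\geq\tfrac12\log\EE[\Var(\Er_j\mid X_{A_j})]+I_j\geq-C\eps^{1/4}(I_j+\tau_j).
\end{equation}
We have weakened $\sqrt\eps$ to $\eps^{1/4}$ for later use. By \eqref{eq:tau} and \eqref{eq:budget}, the nodes outside $T\cup\mathcal W$ contribute at least $-C\eps^{1/4}(|\mathcal M|+\Sigma)$.

Adding the three groups,
\begin{equation*}
S(G)\geq\frac{\eta^2}{d+1}|\mathcal M|-\frac32\Sigma-C\eps^{1/4}\big(|\mathcal M|+\Sigma\big)\geq\frac{\eta^2}{2(d+1)}|\mathcal M|-2\Sigma
\end{equation*}
whenever $C\eps^{1/4}\leq\eta^2/(2(d+1))$. As $|G^0\setminus G|\leq d|\mathcal M|$, this is \eqref{eq:bdd} for any $c\leq\eta^2/(2d(d+1))$. All requirements on $c$ and $\eps$ are met by $\exp(-C/\nu^2)$ with $C$ large enough. \qed

\subsection{Proof of Corollary \ref{coro}}
If the out-degrees are bounded, Theorem \ref{theo:bdd} applies. Suppose that they are unbounded, and let $k$ bound the in-degrees. On each graph in $\mathcal G$, take $f_j=\sum_{i\in\PA(j)}\tanh(X_i)$, so that $B=k$. Given $\eps\in(0,1]$, let all errors be standardized, symmetrically truncated Gaussians with $D_j\leq\eps$.

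We check that \ref{ass:bdd} holds with $\nu$ depending only on $k$. For an edge $i\to j$, let $A=\PA(j)\setminus\{i\}$. The chain rule in causal order gives $\HH(X_{\PA(j)})\geq\sum_{l\in\PA(j)}\HH(\Er_l)$, and $\log\tanh'(x)\geq-2|x|$. Therefore,
\begin{equation*}
\HH(\tanh X_i\mid X_A)\geq\sum_{l\in\PA(j)}\HH(\Er_l)-\sum_{l\in A}\HH(X_l)-2\,\EE|X_i|\geq-C_k ,
\end{equation*}
since $D_l\leq1$ and $\EE[X_l^2]\leq1+k^2$. Hence, $\EE[\Var(\tanh X_i\mid X_A)]\geq e^{-2C_k}/(2\pi e)$, as required.

For fixed $\eps$, all variables are uniformly bounded. So \ref{ass:lip} and \ref{ass:res} hold at every node with at least two children, with $K$ and $\gamma$ not depending on the graph. By Theorem \ref{theo:hub}, $\Delta<0$ on every graph with a large enough out-degree. As $\eps$ was arbitrary, Gaussian scoring is not robust on $\mathcal G$. \qed

\subsection{Proof of Theorem \ref{theo:het}}
Constants may now depend on $K$. Define $\kappa_j$ with the heteroskedastic Gaussian fit, and replace $\log\sigma_j^G$ by $\frac12\EE[\log\Var(X_j\mid X_{\PA^G(j)})]$. Then, \eqref{eq:identity} and \eqref{eq:kappa} remain valid. Lemma \ref{lem:local} allows for a non-constant conditional variance. By the law of total variance and Jensen's inequality, enlarging the conditioning set to $A_j$ does not increase the score of a node. Thus, only \eqref{eq:good} needs a new argument. In the setting and notation of Lemma \ref{lem:node}, we must show
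\begin{equation}\label{eq:hetnode}
-\tfrac12\EE[\log\Var(\Er_i\mid X_A)]\leq I+C\eps^{1/4}(I+\tau_i).
\end{equation}

Let $\Psi(m,s)=\frac12\big(s-\log(1+s-m^2)\big)$. This is the smallest divergence from $\mathcal N(0,1)$ among the laws with mean $m$ and second moment $1+s$. For $V\in\{\Er_i,Z\}$, let $M_V=\big(\EE[V\mid X_A],\EE[V^2\mid X_A]-1\big)$. The second coordinate is centered, so the left-hand side of \eqref{eq:hetnode} equals $\EE\Psi(M_{\Er_i})$. Let $\iota$ be the divergence of the law of $\Er_i$ given $X_A$ from its marginal law, so that $\EE\iota=I$. With $g=(\log(q_i/\phi))_+$, data processing and a change of the reference measure give
\begin{equation}\label{eq:Psi}
\Psi(M_Z)\leq\iota\qquad\text{and}\qquad\Psi(M_{\Er_i})\leq\iota+\EE[g(\Er_i)\mid X_A].
\end{equation}
Moreover, $\EE g(\Er_i)\leq D_i+\int(\phi-q_i)_+\leq2\sqrt\eps$. By the Cauchy-Schwarz inequality,
\begin{equation*}
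\EE\big[(\Er_i^2-Z^2)^2\big]\leq\|\Er_i-Z\|_2\,\big\|(|\Er_i|+|Z|)^3\big\|_2\leq C\sqrt\eps .
\end{equation*}
So \eqref{eq:maxcor} shows that $W=|M_{\Er_i}-M_Z|$ satisfies $\EE[W^2]\leq C\sqrt\eps\,(I+\tau_i)$.

With $v=1+s-m^2$, we have $2\Psi=m^2+v-1-\log v$. Hence, $|(m,s)|\leq C\sqrt{\Psi(m,s)}$ when $\Psi$ is small, and $|\nabla\Psi(m,s)|\leq C|(m,s)|$ near the origin. Thus, there is an absolute constant $c_0>0$ such that, outside the event $\Omega=\{\max\{\iota,W\}>c_0\}$,
\begin{equation*}
\Psi(M_{\Er_i})\leq\Psi(M_Z)+C\big(|M_Z|+W\big)W\leq\iota+C\big(\sqrt\iota+W\big)W .
\end{equation*}
The last term has expectation at most $C\eps^{1/4}(I+\tau_i)$. On $\Omega$, we use the second bound in \eqref{eq:Psi}. This event is determined by $X_A$, and Markov's inequality gives $\PP(\Omega)\leq C(I+\tau_i)$. So, by \eqref{eq:dom},
\begin{equation*}
\EE\big[g(\Er_i)\mathbf 1_\Omega\big]\leq\big(\Lambda\,\PP(\Omega)+\tau_i\big)\,\EE g(\Er_i)\leq C\sqrt\eps\,(I+\tau_i).
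\end{equation*}
Adding the two parts proves \eqref{eq:hetnode}. The rest of Section \ref{app:bdd} applies unchanged. \qed

\end{document}
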